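# The shortest DRAT proof of the Pigeonhole Principle has $n^{4/3+o(1)}$ lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pigeonhole formulas are a standard test of the proof systems used in SAT solving. Grosof, Zhang, and Heule refuted the usual formula for $n+1$ pigeons and $n$ holes with about $\frac52n^3$ DRAT clauses, and asked for the shortest refutation. We determine its exponent: the shortest DRAT refutation has $n^{4/3+o(1)}$ lines, counting additions and deletions. Our refutations use wide clauses and no deletions. Our lower bound of $\Omega(n^{4/3}/\log n)$ additions allows arbitrary new variables, and holds whenever $O(n^2)$ input clauses are deleted. If deletions are unlimited and free, the least number of additions lies between $n^{5/4-o(1)}$ and $n^{4/3+o(1)}$.

## 1 Introduction

The pigeonhole formula PHP($n$) has long been used to compare methods of propositional reasoning. Its resolution refutations are exponentially long [11], but Cook [7] refuted it in $O(n^4)$ steps of extended resolution. In DRAT [17], the proof format of modern SAT solvers, cubic refutations were obtained from propagation redundancy proofs [12, 13]. Grosof, Zhang, and Heule [8] reduced the count to $\frac52n^3+O(n^2)$ by refining Cook's induction. We know of no shorter published DRAT refutation.

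Much less is known in the other direction. DRAT is polynomially equivalent to extended resolution [15]. The exponential lower bounds for its fragments, such as those of Buss and Thapen [4] and of Yolcu and Heule [18], forbid new variables. Nor does it help that every input clause must be used, because checking one DRAT line can use many clauses.

We study the question raised in [8]:

> How short can a DRAT refutation of the standard formula PHP($n$) be?

That paper closes by asking whether the coefficient $5/2$ can be lowered. We show that the exponent can be lowered, and we find its limit.

**Theorem 1.** For every $\varepsilon>0$, PHP($n$) has a DRAT refutation with $O(n^{4/3+\varepsilon})$ additions and no deletions.

**Theorem 2.** Suppose a DRAT refutation of PHP($n$), with any number of new variables, adds $m$ clauses and deletes $d$ input clauses. Then
$$m=\Omega\!\left(\frac{n^{4/3}}{(1+d/n^2)^{1/3}\log n}\right)\qquad\text{and}\qquad m=\Omega\!\left(\frac{n^{5/4}}{(\log n)^{3/4}}\right).$$

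A refutation with $d>n^2$ already has more than $n^2$ lines, so we obtain the following.

**Corollary 3.** The least number of lines in a DRAT refutation of PHP($n$) is $n^{4/3+o(1)}$. So is the least number of additions among refutations that delete $O(n^2)$ input clauses and any number of added clauses.

The measure in [8] counts only additions. In that measure our bounds leave a gap, which only a proof deleting far more than $n^2$ input clauses could exploit. Our results concern lines, not literals or checking time, and the construction is too large to be practical at small $n$.

The paper makes the following contributions:

- In Section 4, we construct the refutation. It searches for a contradiction adaptively, using wide clauses to record the state of the search.
- In Section 5, we count its clauses and prove Theorem 1.
- In Section 6, we prove Theorem 2 by following one assignment through an arbitrary refutation.

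## 2 Background

### 2.1 Background on DRAT

A clause $C$ is *RUP* for a formula if setting all literals of $C$ false leads to a conflict by unit propagation. Tautologies count as RUP. The clause is *RAT* on a *pivot* $l\in C$ if $C\cup(D\setminus\{\bar l\})$ is RUP for every clause $D$ of the formula that contains $\bar l$.

Each line of a DRAT proof adds a RUP or RAT clause, or deletes any clause. A refutation ends by adding the empty clause. Some definitions drop the pivot from the resolvent or restrict deletion. Both theorems also hold under those conventions.

### 2.2 Background on the Pigeonhole Principle

PHP($n$) has variables $x_{ph}$ for pigeons $0\le p\le n$ and holes $1\le h\le n$. We call them *cells*, and view pigeons as rows and holes as columns. Its clauses are the *pigeon clauses* $x_{p1}\vee\dots\vee x_{pn}$ and the *hole clauses* $\bar x_{ph}\vee\bar x_{p'h}$ for $p<p'$. A set of cells written in a clause stands for their disjunction. Throughout, $n$ is sufficiently large.

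### 2.3 Circuits and registers

DRAT can introduce a circuit with a constant number of clauses per gate, by the usual extension definitions. Unit propagation evaluates a circuit whose inputs are assigned. It also passes the selected input through a multiplexer whose address is assigned. To *derive* a statement is to derive the unit clause for a circuit expressing it.

A *register* $R$ is a tuple of auxiliary variables. Its *size* $\|R\|$ is its number of values. Registers may share variables. We write $[R\ne u]$ for the clause falsified exactly by the value $u$.

If $C\vee[R\neq u]$ is RUP for every $u$, we can add these clauses and resolve them along a binary tree. This derives $C$ with at most $2\|R\|$ additions. We call it *enumeration*.

## 3 High-level Overview

Let $t\approx n^{1/3}$. We divide the holes into $t$ *strips*, each consisting of $t$ *blocks* of $t$ holes.

The refutation first records in binary the pigeon in each hole. By counting, it finds a pigeon $p^*$ that was not recorded. This part is cheap. The difficulty is to use the pigeon clause of $p^*$. Since $p^*$ depends on the assignment, excluding its holes one at a time would take $n^2$ clauses.

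Instead we maintain a *pointer*: a register whose value names a set of cells, one of which must be true. It starts at row $p^*$. We may split the current set or enlarge it. Enlarging lets many pigeons share the same clauses. The aim is to reach a set that lies in one column and omits the pigeon recorded for that column.

Hashing achieves this once the pointer lies in a single block. To reach a block, we use a move in which the current set is covered by two others. A RAT check considers all pairs of covering sets, although we pay only for the individual sets. With about $t$ clauses per pigeon, this distinguishes $t^2$ blocks.

The lower bound shows that these three factors of $t$ are essentially all that is available, unless many hole clauses are deleted.

## 4 A short refutation of the Pigeonhole Principle formula

### 4.1 Parameters

Fix a positive multiple $\lambda$ of $4$. In Sections 4 and 5, constant factors may depend on $\lambda$. Put
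$$w=3\lambda^2,\quad s=3\lambda^3,\quad L=s\lambda,\quad b=\left\lceil\frac{\log_2(n+1)}{3L}\right\rceil,\quad t=2^{bL}.$$
Thus $w^2=3L$ and $n+1\le t^3=O(n)$. Also put
$$e_r=2w(\lambda+1)+2+(\lambda-r)(s+2)\quad(0\le r\le\lambda),\qquad \ell=e_0=L+O(\lambda^3).$$

By the prime number theorem for arithmetic progressions, there is a prime $q\equiv1\pmod\ell$ with $2^b<q<2^{b+1}$. Let $\mathbb F=\mathbb F_q$. The notation $O^*$ hides a factor $q^{O(\lambda^3)}=n^{O(1/\lambda)}$, where the constants in the exponents are absolute. In particular, $q^\ell=O^*(t)$.

Pigeons are written as strings of $3bL$ bits. Fix a surjection from triples $(i,j,v)\in\{0,\dots,t-1\}^3$ onto the holes, with $O(1)$ triples per hole. *Block* $(i,j)$ consists of the holes of the triples $(i,j,\cdot)$. *Strip* $i$ is the union of the blocks $(i,\cdot)$.

We describe routine reasoning about circuits in *steps*. A *word* is an integer of $O(\log n)$ bits or a tuple of $O(1)$ field elements. We let every bit string of the appropriate length denote a value in the intended range. A step is an arithmetic operation, comparison, or selection on $O(1)$ words, or an inference about them by logic, equality, or the ring and order laws.

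Each step costs $O^*(1)$ clauses. Indeed, the laws of $\mathbb F$ are proved by truth tables, and the laws of tuples reduce to constantly many of these. The laws of integer arithmetic have extended resolution proofs polynomial in the bit length [6].

Sets are stored as characteristic vectors, and cardinalities as running sums. Hence adding $N$ inequalities takes $O(N)$ steps, and exchanging the order of summation in an $N\times N'$ table takes $O(NN')$ steps. Counting proofs of PHP go back to Buss [3].

No circuit will have a cell as an input, and no added clause will contain a negated cell.

### 4.2 Pointers

A *pointer* consists of a register $R$ and a set of cells $W_u$ for each value $u$, such that the formula contains all clauses
$$[R\ne u]\vee W_u .$$
A pointer may have a *guard*, an extra literal included in all these clauses and in those obtained from them. When describing $W_u$, we use the names of the components of $R$ for their values.

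**Lemma 4 (branching).** Suppose $(R,W)$ is a pointer. Let $R^0,R^1$ be registers with families of sets $W^0,W^1$. Suppose that, for all $u^0,u^1$, unit propagation from $R^0=u^0$ and $R^1=u^1$ either reaches a conflict or assigns $R$ a value $u$ with
$$W_u\subseteq W^0_{u^0}\cup W^1_{u^1}.$$
Then, for a fresh variable $g$, we can add all $\|R^0\|+\|R^1\|$ clauses
$$g\vee[R^0\ne u^0]\vee W^0_{u^0},\qquad \bar g\vee[R^1\ne u^1]\vee W^1_{u^1}.$$

*Proof.* Add the first family on pivot $g$. There are no resolvents. Add the second on pivot $\bar g$. Negating a resolvent assigns $R^0$ and $R^1$ and falsifies both sets of cells. Propagation then reaches a conflict or falsifies $[R\ne u]\vee W_u$. ∎

Bryant, Battleman, and Heule [2] also use one RAT step on a guard to check a whole family of clauses, in order to instantiate lemmas.

We name two special cases.

- **Splitting.** Suppose $W_u\subseteq\bigcup_{v\in\{0,1\}^k}W_{u,v}$. We can append $k$ fresh bits to $R$ and obtain a pointer to the sets $W_{u,v}$, at cost $O(2^k\|R\|)$. Apply the lemma $k$ times with both registers equal to the current one. Each time, append $g$ to the register and take unions over the undecided bits.
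- **Enlarging.** Suppose that assuming $R=u$ and $R'=u'$ propagates to a conflict unless $W_u\subseteq W'_{u'}$. We can obtain the pointer $(R',W')$ at cost $O(\|R\|+\|R'\|)$. Take $R^0=R$, $W^0=\emptyset$, and $(R^1,W^1)=(R',W')$. Derive $g$ by enumeration, and remove $\bar g$ from the second family.

### 4.3 Finding a missing pigeon

**Lemma 5.** Fix a hole $h$. If $\bar x_{ph}\vee C$ is RUP for every pigeon $p$, then $C$ can be derived with at most two additions.

*Proof.* The literal $\bar x_{0h}$ occurs only in hole clauses, so $x_{0h}\vee C$ is RAT on $x_{0h}$. After this addition, $C$ is RUP by the hypothesis for $p=0$. ∎

For each hole $h$, Lemma 5 gives $\bigvee_p x_{ph}$. For each bit position $k$, take a fresh variable $c_{hk}$ and add
$$c_{hk}\vee\bigvee_{p:\,p_k=0}x_{ph},\qquad \bar c_{hk}\vee\bigvee_{p:\,p_k=1}x_{ph}.$$
These are RAT on their first literals, since their resolvent is already present. Let $c_h$ be the resulting register. Setting $x_{ph}$ true now propagates all other cells of column $h$ to false, and then propagates $c_h=p$.

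Consider the list $c_1,\dots,c_n,n+1,\dots,t^3-1$, which has $t^3-1$ entries. Define $p^*$ one bit at a time. Among the entries agreeing with the prefix chosen so far, choose a least frequent next bit. Counting derives, for each $k$, that
$$\text{fewer than }2^k\text{ entries agree with }p^*\text{ outside the last }k\text{ bits.}\tag{1}$$
In particular, $p^*\le n$ and $p^*\ne c_h$ for all $h$.

For $0\le a\le L$, the *$a$-prefix* of a string omits its last $ab$ bits. Let $P_a$ be the register holding the $a$-prefix of $p^*$. Let $G_a$ be the set of pigeons whose $a$-prefix is the value of $P_a$.

### 4.4 A condenser

Let $\omega$ generate $\mathbb F^*$, let $\gamma=\omega^{(q-1)/\ell}$, and choose $\theta$ with $\theta^\ell=\omega$. Since $\theta^q=\gamma\theta$ and $\gamma$ has order $\ell$, the element $\theta$ has degree $\ell$ over $\mathbb F$.

Let $V_e$ be the space of polynomials in $\mathbb F[T]$ of degree below $e$. For $y\in\mathbb F^*$, define the linear map
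$$\pi_{y,e}(f)=\sum_{k<e}f(y\gamma^k)\,T^k\in V_e .$$
The next bound is a version of the Reed–Solomon condenser of Guruswami, Umans, and Vadhan [10], which builds on Guruswami and Rudra [9]. We repeat their argument because we need its cost in DRAT.

**Lemma 6.** Let $1\le e\le\ell$ and $U\subseteq V_e$ with $|U|\le q^{e-1}$. At most $q^e$ polynomials $f\in V_\ell$ satisfy $\pi_{y,e}(f)\in U$ for all $y\in\mathbb F^*$. If $U$ is given by auxiliary variables and its size bound has been derived, then the conclusion can be derived with $O^*(t^3)$ clauses.

*Proof.* Let $\delta=\lfloor q/\ell^2\rfloor$, so $\delta^e>q^{e-1}$. Identify $V_e$ with $\mathbb F^e$. There is a nonzero polynomial $Q$ in $e$ variables, of degree below $\delta$ in each, that vanishes on $U$.

For $f$ as in the statement, consider
$$Q\bigl(f(T),f(\gamma T),\dots,f(\gamma^{e-1}T)\bigr).$$
It has degree below $q-1$ and vanishes on $\mathbb F^*$, so it is zero. Substitute $T=\theta$ and use $f(\gamma^k\theta)=f(\theta)^{q^k}$. This shows that $f(\theta)$ is a root of
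$$\hat Q(X)=Q(X,X^q,\dots,X^{q^{e-1}}).$$
The polynomial $\hat Q$ is nonzero and has degree below $q^e$. The map $f\mapsto f(\theta)$ is injective, so the bound follows.

We now derive this in $O^*(N^3)$ steps, where $N=q^\ell=O^*(t)$.

*Finding $Q$.* For each $u\in V_e$, multiply the equation $Q(u)=0$ by the bit $[u\in U]$. Process the equations in order. If the current equation is nonzero, select its first nonzero coefficient and eliminate that unknown from later equations. We maintain that selected unknowns are absent from later equations, and that equations with $u\notin U$ stay zero. Hence at most $|U|<\delta^e$ unknowns are selected. Set the others to $1$ and substitute backwards. In reverse order, derive that the resulting vector solves each intermediate system. Each of at most $N$ stages takes $O(N^2)$ steps.

*Obtaining roots.* For each fixed $f\in V_\ell$, Lagrange interpolation gives
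$$\hat Q(f(\theta))=\sum_{y\in\mathbb F^*}\zeta_y\,Q(\pi_{y,e}(f))$$
with constants $\zeta_y\in\mathbb F(\theta)$. This is an identity between linear forms in the coefficients of $Q$. Expanding it takes $O(qN)$ steps.

*Counting roots.* Start with $\hat Q$ and go through the $N$ constants $\xi\in\mathbb F(\theta)$. Whenever the current polynomial vanishes at $\xi$, divide it by $X-\xi$. We maintain three facts about the current polynomial:

- It is nonzero.
- Its degree is below $q^e$ minus the number of divisions.
- It vanishes at every later point $\xi'$ where $\hat Q$ does.

The last fact follows by evaluating the division identity at $\xi'$ and multiplying by the constant $(\xi'-\xi)^{-1}$. Each stage takes $O(N^2)$ steps. At the end, the number of roots has been bounded by $q^e$. ∎

### 4.5 Refuting a block

On each $V_e$, let $S$ be multiplication by $T$ modulo $T^e-1$, and let $(\Gamma f)(T)=f(\gamma T)$. For a $w\times w$ matrix $M$ over $\mathbb F$, define on $V_\ell$
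$$H_M=\sum_{0\le j,k<w}M_{jk}S^j\Gamma^k .$$
For $\mathbf y=(y_1,\dots,y_r)\in(\mathbb F^*)^r$, put $\Pi_{\mathbf y}=\pi_{y_r,e_r}\cdots\pi_{y_1,e_1}$.

We will hash a pigeon, written as a matrix $M$, to $\Pi_{\mathbf y}H_M\sigma$, where $\sigma\in V_\ell$ is a seed. The operators $H_M$ are chosen so that collisions confine the *compressed* seed to a small set.

**Lemma 7.** If $M\ne0$ and $\mathbf y$ has length $\lambda$, then
$$\bigl|\{\Pi_{\mathbf y}\sigma:\ \sigma\in V_\ell,\ \Pi_{\mathbf y}H_M\sigma=0\}\bigr|\le q^{e_\lambda-2}.$$

*Proof.* Consider one factor $\pi=\pi_{y,e_r}$ on $V_{e_{r-1}}$. Write $A\leadsto A'$ if $\pi A-A'\pi$ has rank at most one. The definitions give
$$S\leadsto y\Gamma,\qquad \Gamma\leadsto S^{-1}.$$
The first error depends only on the top input coefficient, and the second affects only the top output coefficient. The relation is preserved by inverting both operators or scaling both equally.

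Suppose $A\leadsto A'$ and $B\leadsto B'$. We have
$$\pi A^jB^k-A'^jB'^k\pi=(\pi A^j-A'^j\pi)B^k+A'^j(\pi B^k-B'^k\pi).$$
By telescoping, the first terms for $j,k<w$ all map into the sum of the images of $A'^i(\pi A-A'\pi)$, $i<w$. This space has dimension at most $w$. The second terms all vanish on the common kernel of $(\pi B-B'\pi)B^i$, $i<w$, which has codimension at most $w$. So every linear combination of these differences has rank at most $2w$.

After four factors, the pair $(S,\Gamma)$ returns to itself up to nonzero scalars. Since $4\mid\lambda$, it follows that
$$\Pi_{\mathbf y}H_M=H'\Pi_{\mathbf y}+E,\qquad \operatorname{rank}E\le2w\lambda.$$
Here $H'=\sum_{j<w}S^jf_j(\Gamma)$ acts on $V_{e_\lambda}$, and the $f_j$ are polynomials of degree below $w$, not all zero.

Let $j$ be largest with $f_j\ne0$. For $i\le e_\lambda-w$, the polynomial $H'T^i$ has degree exactly $i+j$ unless $f_j(\gamma^i)=0$. There are fewer than $w$ exceptions, so $\dim\ker H'\le2w$. The set in the lemma lies in the preimage under $H'$ of the image of $E$. That preimage has dimension at most $2w(\lambda+1)=e_\lambda-2$. ∎

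Now fix $a$. For a string $p$, pad its $a$-prefix with zeros and cut it into $w^2$ pieces of $b$ bits. This gives a matrix $\langle p\rangle$ over $\mathbb F$. Different prefixes give different matrices.

**Lemma 8.** Let $i,j$ be registers, and suppose we have derived that $\langle c_h\rangle\ne\langle p^*\rangle$ for every hole $h$ of block $(i,j)$. We can define a seed $\sigma$ and $z_0=H_{\langle p^*\rangle}\sigma$ with the following property. From a pointer with register $(i,j,\sigma,z_0)$ and sets
$$\{p:H_{\langle p\rangle}\sigma=z_0\}\times\text{block }(i,j),\tag{2}$$
we can derive its guard, or the empty clause if it has none.

*Proof.* Using multiplexers, define $M_v=\langle c_h\rangle-\langle p^*\rangle$ for each $v<t$, where $h$ is the hole of $(i,j,v)$. Derive $M_v\ne0$. Regard the indices $v$ as the leaves of a tree of depth $\lambda$, with $2^{bs}\le q^s$ children per inner node.

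*Choosing the seed.* For a node $v$ at depth $r$ and $\mathbf y$ of length $r$, define a set $B(v,\mathbf y)\subseteq V_{e_r}$ by a circuit. At a leaf it is the set of Lemma 7 for $M_v$. At an inner node,
$$B(v,\mathbf y)=\bigcup_{v'\text{ child of }v}\{u\in V_{e_r}:\ \pi_{y,e_{r+1}}(u)\in B(v',\mathbf yy)\text{ for all }y\in\mathbb F^*\}.$$

We derive $|B(v,\mathbf y)|\le q^{e_r-2}$ from the leaves upwards. At a leaf, the circuit depends only on $M_v$, so enumeration over $M_v$ derives the implication in Lemma 7. At an inner node, the set $U=\bigcup_yB(v',\mathbf yy)$ has size at most $q^{e_{r+1}-1}$. By Lemma 6, each child contributes at most $q^{e_{r+1}}$ elements. The total is at most $q^{e_{r+1}+s}=q^{e_r-2}$.

In particular, the set at the root is not all of $V_\ell$. Let $\sigma$ be the first element outside it.

*Descending.* At depth $r$, we maintain a pointer with register $(i,j,v,\sigma,\mathbf y,z_r)$ and sets
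$$\{p:\Pi_{\mathbf y}H_{\langle p\rangle}\sigma=z_r\}\times\{\text{holes of block }(i,j)\text{ below }v\}.$$
We also maintain the derived statement $\Pi_{\mathbf y}\sigma\notin B(v,\mathbf y)$.

Split the pointer to obtain a child $v'$. By the definition of $B$, some $y$ satisfies $\Pi_{\mathbf yy}\sigma\notin B(v',\mathbf yy)$. Choose the first such $y$, and define $z_{r+1}=\pi_{y,e_{r+1}}(z_r)$. Enlarge to the pointer at depth $r+1$. This is allowed because propagation computes $z_{r+1}$ from $z_r$ and $y$.

*The conflict.* At a leaf, let $h$ be the hole of $(i,j,v)$. Let $\varphi$ be the output of a circuit that selects $c_h$ and tests
$$\Pi_{\mathbf y}H_{\langle c_h\rangle}\sigma=z_\lambda .$$
The invariant gives $\Pi_{\mathbf y}H_{M_v}\sigma\ne0$. Since $z_\lambda=\Pi_{\mathbf y}H_{\langle p^*\rangle}\sigma$, linearity derives $\bar\varphi$.

On the other hand, fix a value $u$ of the final register $R$. This fixes $h$. Assume $R=u$, $\bar\varphi$, the negation of the guard, and any one cell $x_{ph}$. If $x_{ph}\notin W_u$, the hole clauses falsify the pointer clause. If $x_{ph}\in W_u$, propagation gives $c_h=p$ and then $\varphi$. Both cases are conflicts.

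Lemma 5 therefore derives $[R\ne u]\vee\varphi$, with the guard. Enumeration and resolution with $\bar\varphi$ finish the proof. ∎

### 4.6 Reaching a block

Splitting row $p^*$ directly into blocks would need a register of size $t^5$. We avoid this by passing gradually to the larger groups $G_a$. The pointer must stay away from strips containing a recorded member of the current group.

Identify each strip index with an element of $V_L$ through its digits in base $2^b$. For $0\le a<L$, $y\in\mathbb F^*$, and $1\le\mu\le q^5$, the *class* of strip $i$ is
$$K=\{i':\ \pi_{y,a}(i')=\pi_{y,a}(i),\quad i'\equiv i\pmod\mu\}.$$
It is determined by its *name* $\kappa=(y,\mu,\pi_{y,a}(i),i\bmod\mu)$.

Let $I_a$ be the set of strips containing a hole $h$ for which $c_h$ has $a$-prefix $P_a$. By (1), $I_0=\emptyset$ and $|I_a|=O(2^{ab})\le q^{a+1}/2$. Define the *bad* strips by $Z_L=I_L$ and
$$Z_a=I_a\cup\{i:\ \text{for all }y,\mu,\text{ the class of }i\text{ meets }Z_{a+1}\setminus\{i\}\}.$$

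**Lemma 9.** We can derive $|Z_a|\le q^{a+1}$ for all $a$, and $Z_0=\emptyset$, with $O^*(t^3)$ clauses.

*Proof.* We use downward induction on $a$. Let $U$ consist of those $u\in V_a$ such that, for some $y$, more than $q^4$ members of $Z_{a+1}$ map to $u$ under $\pi_{y,a}$. Counting gives $|U|\le q^{a-1}$. In particular, $U=\emptyset$ if $a=0$.

Suppose $\pi_{y,a}(i)\notin U$ for some $y$. At most $q^4$ strips $i'\in Z_{a+1}\setminus\{i\}$ have the same image. Each difference $|i-i'|$ has $t^{o(1)}<q$ divisors. So some $\mu\le q^5$ divides none of these differences, and the corresponding class avoids $Z_{a+1}\setminus\{i\}$.

Thus every $i\in Z_a\setminus I_a$ maps into $U$ for all $y$. There are no such strips if $a=0$, and at most $q^a$ otherwise, by Lemma 6. Apart from that lemma, the argument only sums over tables of size $O^*(t^2)$. ∎

At *stage* $a$, we have a pointer with register $(P_a,i)$ and sets $G_a\times\text{strip }i$, and we have derived $i\notin Z_a$.

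To begin, give $P_0=p^*$ the set "row $u$" at each value $u\le n$, and the empty set at other values. These pointer clauses are RUP. Split by strips to obtain $i$. Since $Z_0=\emptyset$, this establishes stage $0$.

For $a<L$, we pass to the next stage as follows.

1. **Choose a class.** Since $i\notin Z_a$, some class $K$ of $i$ avoids $Z_{a+1}\setminus\{i\}$. Define $(y,\mu)$ as the first pair giving such a class, and compute its name $\kappa$. Enlarge to the register $(P_a,\kappa)$, with sets $G_a\times\bigcup_{i'\in K}\text{strip }i'$.

2. **Split across the class.** Append a block index $j$, obtaining the sets
$$G_a\times\bigcup_{i'\in K}\text{block }(i',j).\tag{3}$$
Since $i\notin I_a$, Lemma 8 applies to block $(i,j)$. Define $\sigma$ and $z_0$ accordingly.

3. **Remove strip $i$.** Apply Lemma 4 with
$$R^0=(P_a,y,\mu,i),\qquad W^0=G_a\times\bigcup_{i'\in K\setminus\{i\}}\text{strip }i',$$
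and with $R^1=(i,j,\sigma,z_0)$ and the sets (2). From values of these registers, propagation computes $\kappa$, and so determines the register of (3). It also checks $z_0$ against $P_a$ and $\sigma$. If there is no conflict, (2) contains $G_a\times\text{block }(i,j)$, and $W^0$ contains the rest of (3). So the lemma applies. Lemma 8 then derives the guard $\bar g$, and we remove $g$ from the clauses of $(R^0,W^0)$.

4. **Name another strip.** Split $W^0$ by a bit position $k$, into the parts whose strip indices differ from $i$ at position $k$. Define $\eta=1-i_k$. Enlarge to the register $(P_a,\kappa,k,\eta)$, whose sets use the strips of $K$ with $k$th bit $\eta$. Now split by strips, obtaining a new register $i'$. The resulting set is empty unless $i'\in K$ and $i'_k=\eta$, so enumeration derives these two facts. Hence $i'\in K\setminus\{i\}$, and therefore $i'\notin Z_{a+1}$.

5. **Enlarge the group.** Enlarge to $(P_{a+1},i')$, with sets $G_{a+1}\times\text{strip }i'$.

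At stage $L$, split the strip directly into blocks, and enlarge to (2). Since $i\notin I_L$, Lemma 8 derives the empty clause.

## 5 Counting Clauses

There are $O(1)$ stages, each with $O(1)$ pointer operations. The cost of an operation is linear in the sizes of its registers. So is the cost of the final applications of Lemma 5.

We have $\|P_a\|=t^3/2^{ab}$ and $\|\kappa\|=O^*(2^{ab})$. We also have $sr+e_r\le\ell$. The largest registers are therefore bounded as follows.

| Register | Size, up to $O^*(1)$ |
|---|---|
| $(P_a,y,\mu,i,k)$ | $t^3\cdot t$ |
| $(P_a,\kappa,j)$ and $(P_a,\kappa,k,\eta,i')$ | $t^3\cdot t$ |
| $(P_L,i,j)$ | $t^2\cdot t^2$ |
| $(i,j,v,\sigma,\mathbf y,z_r)$, before or after splitting | $t^2\cdot q^{sr}\cdot q^\ell\cdot q^{e_r}$ |

Each entry is $O^*(t^4)$.

The remaining clauses reason about circuits.

- Section 4.3 and Lemma 9 use $O^*(t^3)$ clauses.
- Each use of Lemma 8 defines $O^*(t)$ sets $B(v,\mathbf y)$. Bounding one of them costs $O^*(t^3)$. At an inner node this is Lemma 6. At a leaf it is enumeration over the $O(t^3)$ values of $M_v$.
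- The multiplexers cost $O^*(t^3)$. Each first choice, and each invariant along the descent, is derived by cases over $O^*(t^2)$ values with $O^*(t)$ steps per case.

The total is $O^*(t^4)=O(n^{4/3+c/\lambda})$ for an absolute constant $c$. Nothing is deleted. Taking $\lambda>c/\varepsilon$ proves Theorem 1. ∎

## 6 The lower bound

We choose an assignment that places every pigeon but one, as in Haken's argument [11]. We then carry it through the proof, flipping pivots when necessary and allowing it to falsify certain wide clauses. The argument could fail only where such a clause is almost covered by two others. We choose the placement to prevent this. The role of covering pairs is reminiscent of the fusion method in circuit complexity [14, 16].

Notation in this section is independent of Sections 4 and 5. A *matching* is a set of cells in distinct rows and columns. Put $A=\lceil40n\ln n\rceil$.

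### 6.1 Choosing a matching

**Lemma 10.** Fix a row $p$. Let $\mathcal B$ be a family of at most $n^6$ sets, each containing at least $A$ cells. Let $M_1,M_2,\dots$ be matchings avoiding row $p$, with $\sum_j1/|M_j|\le1/100$. Then some matching of all pigeons other than $p$ meets every $M_j$ and every set in $\mathcal B$.

*Proof.* Order the $M_j$ by increasing size, so that $|M_j|\ge100j$. From each in turn, pick a uniformly random cell whose row and column are still unused. At least $|M_j|/2$ cells are available. Then complete the matching uniformly at random.

Fix a set in $\mathcal B$ and discard its cells in row $p$. This leaves $a\ge39n\ln n$ cells. Let $Y_j$ count those in the row or column of the $j$th pick. Then $Y_j\le2n$, and its expectation given the earlier picks is at most $4a/|M_j|$. Using $e^x\le1+2x$ on $[0,1]$, we get
$$\mathbb E\exp\Bigl(\sum_jY_j/2n\Bigr)\le\exp(0.04\,a/n).$$
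Hence $\sum_jY_j\ge a/2$ has probability at most $e^{-a/5n}\le n^{-7}$. Otherwise, at least $a/2$ of the cells lie in the remaining $N\times N$ square.

Bregman's theorem [1] says that a balanced bipartite graph with row degrees $d_i$ has at most $\prod_if(d_i)$ perfect matchings, where $f(r)=(r!)^{1/r}$ and $f(0)=0$. For $r\ge1$ we have $f(r)\le(r+1)/2$, and so $f(r+1)\ge2^{1/(r+1)}f(r)$. Thus $f(N-s)\le2^{-s/N}f(N)$. The completion therefore misses the set with probability at most $2^{-a/2n}\le n^{-7}$. A union bound finishes the proof. ∎

### 6.2 Typical cells

Fix a refutation. We treat each added clause as a new object, even if it repeats an earlier one. Here "hole clause" always means an input clause.

Let $m$ be the number of additions, or $n+1$ if that is larger. We may assume $m\le n^{4/3}$. Put
$$\tau=\min\{m/n,\ 1+8d/n^2\},\qquad \Delta=\lceil40mA/n^2\rceil,\qquad k=400\Delta,\qquad z=20\tau A/n+1 .$$
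Note that $z\le\Delta$. We will prove
$$m\Delta^2z>10^{-7}n^2.\tag{4}$$
This gives $m^3\tau(\log n)^3=\Omega(n^4)$. That excludes $m=n+1$ and implies both bounds of Theorem 2. Suppose from now on that (4) fails.

Fix a justification for each addition. A cell is *movable* if it is the variable of some pivot, and *fixed* otherwise. At most $m$ cells are movable. At most $\tau n$ of them lose more than $n/4$ hole clauses through deletion.

The *support* of a clause is the set of fixed cells occurring positively in it. A clause is *large* if its support has at least $A$ cells. Let $\mathcal F$ consist of the pigeon clauses and the added clauses that are not large. Then $|\mathcal F|\le2m$.

Call a fixed cell $x$ *typical* if it satisfies the following conditions.

- **(T1)** It lies in the supports of at most $\Delta$ members of $\mathcal F$.
- **(T2)** Every added clause containing $\bar x$ contains more than $A/n+1$ negated fixed cells.
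- **(T3)** Whenever a hole clause $\bar x\vee\bar y$ with $y$ movable is present, at least $n/(20\tau)$ hole clauses joining $y$ to fixed cells are present.

At most $2mA/\Delta\le n^2/20$ cells violate (T1), and $O(m\log n)$ violate (T2).

For (T3), first discard the $O(m)$ cells in columns with more than $n/2$ movable cells. In any other column, a cell $y$ causing a violation must lose more than $n/4$ hole clauses. It affects only the cells still joined to it when its count first drops below $n/(20\tau)$. This accounts for at most $\tau n\cdot n/(20\tau)=n^2/20$ cells.

So there are at least $n^2/2$ typical cells.

### 6.3 Covering one clause by two

For a clause $C$, let $C_p$ be the set of typical cells of its support in row $p$. Row $p$ is *heavy* for $C$ if $|C_p|>k$. Let $g(C)$ be the number of heavy rows.

Let $X\in\mathcal F$, let $p$ be heavy for $X$, and let $x\in X_p$. We say that $X$ *endangers* $x$ if there are $C,D\in\mathcal F\cup\{\emptyset\}$ such that

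- $|X_p\setminus(C_p\cup D_p)|\le z$, and
- each of $C_p$ and $D_p$ either omits $x$ or has at most $k$ cells.

**Lemma 11.** A clause endangers at most $2400\Delta^2z$ cells in each of its heavy rows.

*Proof.* This is immediate if $|X_p|\le3k$. Otherwise, consider an endangered cell $x$ with its clauses $C,D$. One of them, say $C$, covers more than a third of $X_p$. By (T1), there are at most $3\Delta$ clauses that do so. Also $|C_p|>k$, so $x$ lies in $Y=X_p\setminus C_p$.

If $|Y|\le2k$, this choice of $C$ accounts for at most $2k$ cells. If $|Y|>2k$, then $D$ covers more than half of $Y$. By (T1), there are at most $2\Delta$ such clauses $D$. Each has $|D_p|>k$, so $x\in Y\setminus D_p$, a set of at most $z$ cells.

The total is at most $3\Delta\max\{2k,2\Delta z\}\le2400\Delta^2z$. ∎

Choose a typical cell $x^*$ uniformly at random. By Lemma 11 and the failure of (4),
$$\mathbb E\sum_{X\text{ endangers }x^*}\frac1{g(X)}\le\frac{2m\cdot2400\Delta^2z}{n^2/2}<\frac1{1000}.$$
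The probability that the row of $x^*$ has at most $k$ typical cells is $O(k/n)=o(1)$. So we can fix $x^*$ such that the sum is at most $1/400$ and its row $p$ has more than $k$ typical cells.

For each $X$ endangering $x^*$, greedily choose a matching $M_X$ of size $\min\{g(X)-1,k\}$ in its support, using heavy rows other than $p$. There are at most $\Delta$ such clauses, and each has $g(X)\ge400$. Hence
$$\sum_X\frac1{|M_X|}\le\sum_X\frac2{g(X)}+\frac\Delta k<\frac1{100}.\tag{5}$$

### 6.4 Limiting unit propagation

A *check* is the RUP test of an added clause or of one of its resolvents. There are at most $m(m+n^3)\le n^5$ checks. For each check with consistent assumptions, fix a propagation sequence. It lists the assumptions, then the propagated literals with their reason clauses, and ends with a falsified clause.

For an initial segment $\rho$ of such a sequence, define a set of cells $Z(\rho)$. Each cell $y$ set true in $\rho$ contributes to it as follows.

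- If $y$ is fixed, it contributes the other $n$ cells of its column.
- If $y$ is movable, it contributes the fixed cells joined to it by hole clauses present during the check.

Let $\mathcal B$ consist of the supports of the large clauses and, for each check, the first set $Z(\rho)$ with at least $A$ cells, if there is one. Apply Lemma 10, using (5). We obtain a matching $\alpha$ of all pigeons but $p$ that meets

- the support of every large clause,
- the support of every clause endangering $x^*$, and
- every set $Z(\rho)$ with at least $A$ cells.

### 6.5 Following the proof

Call $X\in\mathcal F$ *exempt* if $x^*\in X_p$, $|X_p|>k$, and the support of $X$ misses $\alpha$. By the choice of $\alpha$, no exempt clause endangers $x^*$.

**Lemma 12.** After every line, some assignment $\beta$ satisfies all present clauses that are not exempt, and makes a fixed cell true exactly when it belongs to $\alpha$.

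*Proof.* Initially, set the cells of $\alpha$ true and all other variables false. Only the pigeon clause of $p$ is falsified, and it is exempt. Deletions preserve the claim. So does adding a clause that is exempt or satisfied by $\beta$.

Suppose the added clause $C$ is neither. If it is added by RAT on $l$, we try flipping $l$ to true. This changes no fixed cell. It succeeds unless some present, nonexempt clause $D$ has $\bar l$ as its only true literal. If $C$ is added by RUP, put $D=\emptyset$. In either remaining case, there is a check whose assumptions are all true under $\beta$. We show that this is impossible.

As long as the check uses nonexempt clauses, it propagates only literals true under $\beta$ and cannot reach a conflict. So it uses an exempt clause, as a reason or as the final conflict. Let $X$ be the first one, and let $\rho$ be the segment before that use.

All literals of $\rho$ are true under $\beta$, and $\beta$ satisfies the present hole clauses. Therefore $Z(\rho)$ misses $\alpha$, and so $|Z(\rho)|<A$. The fixed cells set true in $\rho$ belong to $\alpha$, so they lie in distinct columns. There are thus fewer than $A/n$ of them.

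Consider a typical cell of row $p$ that is set false by propagation in $\rho$. By (T2), its reason cannot be an added clause. Its reason is therefore a hole clause. By (T3) and the definition of $Z(\rho)$, its column contains at least $n/(20\tau)$ cells of $Z(\rho)$. So there are fewer than $20\tau A/n$ such cells.

Every cell of $X_p$ set false by an assumption belongs to $C_p\cup D_p$. When $X$ is used, at most one of its literals is not false. Consequently,
$$|X_p\setminus(C_p\cup D_p)|\le z .$$

The supports of $C$ and $D$ miss $\alpha$, since the variable of a pivot is not a fixed cell. So neither clause is large. If $D$ is a hole clause, replace it by $\emptyset$. Now $C,D\in\mathcal F\cup\{\emptyset\}$. Neither is exempt, so each of $C_p$ and $D_p$ omits $x^*$ or has at most $k$ cells. Thus the exempt clause $X$ endangers $x^*$, a contradiction. ∎

The empty clause is not exempt, so Lemma 12 fails at the last line of the refutation. This contradiction proves (4), and with it Theorem 2. ∎

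## 7 Conclusion

The shortest DRAT refutation of PHP($n$) has $n^{4/3+o(1)}$ lines. This is far fewer than the number of variables in the formula. Extended resolution needs $\Omega(n^3)$ steps, since it must use every input clause explicitly.

Several questions remain. Is the exponent still $4/3$ when deletions are free? Deleting most hole clauses of a cell lets it propagate to a chosen subset of its column. This is the source of the factor $\tau$ in Section 6, and we do not know whether a proof can profit from it.

Can the upper bound be improved to $n^{4/3}(\log n)^{O(1)}$? What is the exponent without new variables, where Chi [5] has shown how to recycle variable names in Cook's proof? Finally, can a simpler use of pointers beat the refutations of [8] at practical values of $n$?
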